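# On the Sparsest Encoding Matrices for Batch-Processing Based Coded Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *batch-processing based coded computing* (BPCC), $N$ heterogeneous workers multiply an encoded version of an $r$-row matrix by a vector and return their results in batches. BPCC has been analyzed with a dense maximum distance separable (MDS) code and implemented with a fountain code of logarithmic column weight. We ask how many nonzeros per column its encoding matrix really needs. We assume independent shifted-exponential workers with parameters in a fixed positive range, $r\ge N$, and large $N$. Suppose first that the loads are of order $r/N$ with constant-factor redundancy, that each is cut into about $p$ equal batches, and that $r$ is polynomial in $N$. Then the answer is $2\ln^*N+\Theta((\ln N)/p)+O(1)$, where $\ln^*$ is the iterated logarithm. A code of this weight finishes at exactly the same moment as an MDS code with high probability, and this weight is needed even to come within a constant factor of the MDS expected time. We also determine the price of any fixed column weight $w$ when loads and batches are free and $r\ge N\ln N$. The optimal expected time is proportional to the $\lceil w/2\rceil$-fold logarithm of $N$, and we find the leading constant.

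## 1 Introduction

Coded distributed computing protects a computation against slow workers by storing redundant linear combinations of the data [2]. To compute $\mathbf{Ax}$, the system stores the rows of $\mathbf{HA}$ on the workers, and the master decodes once enough inner products have arrived. Heterogeneous coded matrix multiplication (HCMM) [3] chooses the loads of unequal workers so that the expected completion time is asymptotically optimal. BPCC, due to B. Wang, Xie, Lu, Wan and Fu [1], lowers this time further by having each worker report in $p$ batches.

The encoding matrix $\mathbf H$ is not optimized in [1]. The analysis takes it to be MDS, and the experiments use a Luby transform (LT) code. Its density nevertheless has a cost. The number of nonzeros in column $j$ is the number of stored rows that must be rewritten when row $j$ of $\mathbf A$ changes. The total number of nonzeros governs the work of direct encoding and of peeling decoding.

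On an erasure channel, logarithmic column weight is unavoidable, because otherwise some data symbol loses all of its appearances [8]. This suggests that LT codes are already as sparse as possible. The batches of BPCC, however, are far from equally reliable. Around the completion time, the first of $p$ batches is missing with probability exponentially small in $p$. We ask how much density these few reliable rows can save, and make the following contributions under the assumptions of Section 3.

1. *A sparse code with the completion time of an MDS code.* Consider regular schedules with $p$ batches, which include the allocation of [1], and let $r$ be polynomial in $N$. We construct a real encoding matrix of column weight $2\ln^*N+O(1+(\ln N)/p)$ that, with probability at least $1-N^{-1/2}$, is decodable as soon as $r$ rows have arrived. A zero-one variant is decodable by peeling from $(1+\epsilon)r$ rows.

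2. *A matching converse.* For arbitrary loads and batches, expected time $O(r/N)$ requires average column weight at least $2\ln^*N-O(1)$. Regular schedules need a further $\Omega((\ln N)/p)$. Thus the HCMM allocation needs weight $\Theta(\ln N)$, while $p\ge\ln N$ batches reduce the weight to $2\ln^*N+O(1)$.

3. *The price of constant weight.* Let $r\ge N\ln N$, and optimize over loads, batches and codes. In units of $r/\sum_i\mu_i$, where the $\mu_i$ are the straggling parameters, the optimal expected times for column weights $1,2,3,4,5,\dots$ are asymptotic to
$$\ln N,\quad \tfrac12\ln N,\quad \ln\ln N,\quad \tfrac12\ln\ln N,\quad \ln\ln\ln N,\quad\dots$$

Section 2 reviews related work, Section 3 gives the model, Section 4 presents the results, and Section 5 concludes. The study is theoretical and contains no experiments. All proofs are in the Appendix.

## 2 Related Work

Reisizadeh et al. [3] showed that coding is faster than uncoded allocation by a factor $\Theta(\ln N)$. This is the order of the first term of the sequence above. Partial results are exploited by hierarchical coding [4], which also uses the greater reliability of early subtasks, by rateless coding [5], and by BPCC [1].

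Sparse encodings have mostly been studied against a worst-case set of $s$ stragglers, where each data block needs $s+1$ appearances [6], [7]. S. Wang et al. [6] also treat random stragglers. They give codes of logarithmic weight, and codes of constant weight when the straggler fraction is polynomially small. At the completion time of BPCC, a constant fraction of the stored rows is still missing.

The closest earlier results concern update-efficient codes. For linear codes of positive rate on the erasure channel, logarithmic weight is necessary and sufficient; see Mazumdar, Chandar and Wornell [8] and the references there. LT codes [9] and repairable fountain codes [10] have weight of this order. Raptor codes [11] have constant average degree in the precoded symbols, but the bound of [8] still applies to their overall generator matrix. These results treat coded symbols as equally reliable. The second step of our converse adapts the uncovered-symbol argument of [8].

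Our constructions borrow three ideas. Successively smaller layers come from the cascade codes of [12], and the repair of what a light LT code leaves behind comes from [11]. The sparse random graph with two choices per item is that of cuckoo hashing [13]. Iterated logarithms also occur in a different problem, the size of bounded-depth encoding circuits [14]. We know of no earlier iterated-logarithm bounds on the column weight in coded computing.

## 3 System Models

### 3.1 Computing System

A master and $N$ workers compute $\mathbf{Ax}$, where $\mathbf A$ has $r\ge N$ rows. Put $L=r/N$. A *schedule* gives worker $i$ an integer load $\ell_i$ and divides its $\ell_i$ rows into consecutive batches. The total load is $q=\sum_i\ell_i$.

We use the timing model of [1]. A batch of worker $i$ that ends at its $z$th row is still missing at time $t$ with probability
$$\exp\big(-\mu_i(t/z-\alpha_i)_+\big). \tag{1}$$
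The batches of one worker arrive in order, and different workers are independent. We assume nothing else about the joint law. Throughout, $\kappa\ge2$ is a fixed integer and $\alpha_i,\mu_i\in[1/\kappa,\kappa]$. We write $\Sigma=\sum_i\mu_i$.

### 3.2 Computing Schemes

An encoding matrix $\mathbf H$ has $q$ rows and $r$ columns. We identify its rows with the positions in the schedule. Let $w(\mathbf H)$ and $\bar w(\mathbf H)$ be the largest and the average number of nonzeros in a column.

The completion time $T_{\mathbf H}$ is the first time at which the arrived rows of $\mathbf H$ have rank $r$. It is never less than $T_{\rm MDS}$, the first time at which at least $r$ rows have arrived.

For $p\ge1$, a schedule is *$p$-regular* if each worker $i$ uses batches of one size $b_i\le \ell_i$, except for a possibly shorter last batch, and
$$\frac L\kappa\le \ell_i\le\kappa L,\qquad \frac{L}{\kappa p}\le b_i\le\frac{\kappa L}{p},\qquad q\ge\Big(1+\frac1\kappa\Big)r .$$

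The *BPCC schedule* [1] with a common batch number $p$ is defined as follows. Let $\lambda_i>0$ maximize
$$\phi_i(\lambda)=\frac1\lambda\Big(1-\frac1p\sum_{j=1}^pe^{-\mu_i(\lambda p/j-\alpha_i)}\Big),$$
and let $\beta=\sum_i\phi_i(\lambda_i)$. Then $\ell_i=\lceil r/(\beta\lambda_i)\rceil$ and $b_i=\lceil\ell_i/p\rceil$, subject to $p\le\min_i\ell_i$. The case $p=1$ is HCMM.

### 3.3 Problem Formulation

We study two problems.

- $\mathcal P_{\rm weight}$: given a regular schedule and a constant $K>1$, minimize $w(\mathbf H)$ subject to $\mathbb E[T_{\mathbf H}]\le K\,\mathbb E[T_{\rm MDS}]$.
- $\mathcal P_{\rm time}$: given $w$, minimize $\mathbb E[T_{\mathbf H}]$ over all schedules and all $\mathbf H$ with $w(\mathbf H)\le w$.

Matrices are real unless stated otherwise. Our lower bounds hold over every field.

## 4 Main Results

### 4.1 Notation

Limits are taken as $N\to\infty$. The positive constants $c,C$ and those in asymptotic notation depend only on $\kappa$ and on other parameters declared fixed. Let $\Lambda_0=N$ and $\Lambda_j=\ln\Lambda_{j-1}$. Then $\ln^*N$ is the least $j$ with $\Lambda_j\le1$.

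A real matrix is *generic* if its nonzero entries are algebraically independent, which holds almost surely for independent continuous draws. By the determinant expansion, a set of rows of a generic matrix has rank $r$ exactly when the columns can be matched to distinct rows of the set through nonzero entries.

Suppose that the entries of $\mathbf{Ax}$ are unknown only on a set $B$ of columns. *Peeling* repeatedly finds an arrived row with exactly one nonzero in $B$, solves for that column, and removes it from $B$. The rows used match the removed columns.

### 4.2 Reliability of Coded Rows

The *reliability* of row $v$ at time $t$ is $h_t(v)=-\ln\Pr(v\text{ is missing at }t)$. The row is *live* if $h_t(v)>0$. Almost surely, only live rows have arrived.

**Lemma 1.** *For every schedule and time $t$:*

*(a) Worker $i$ has at most $t/\alpha_i$ live rows, and at most $\mu_it/a$ rows of reliability at least $a>0$.*

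*(b) All rows of a set $W$ are missing with probability at least $\exp(-\sum_{v\in W}h_t(v))$.*

*(c) If all loads are $O(L)$ and $\mathbf H$ has rank $r$, then $\mathbb E[T_{\mathbf H}\mathbf 1_{\mathcal E}]=O\big(L\ln N\sqrt{\Pr(\mathcal E)}\big)$ for every event $\mathcal E$.*

By part (a), only an $O(1/a)$ fraction of $r$ rows can have reliability $a$ at a time $O(L)$. Regular schedules attain this bound for reliabilities up to order $p$.

**Lemma 2.** *Consider a $p$-regular schedule. Let $t_0$ be the time at which the expected number of arrived rows is $r/2$, and put $c_0=1/(16\kappa^4)$.*

*(a) Almost surely $T_{\rm MDS}\ge L/\kappa$, and $\mathbb E[T_{\rm MDS}]=O(L)$.*

*(b) For $1\le y\le p$, at least $c_0r/y$ rows have $h_{t_0}\ge c_0y$.*

### 4.3 A Layered Encoding Scheme

A *layer* is a set of $m$ rows in which every column chooses two rows, independently and uniformly, and has a nonzero in each. If the choices coincide, the column has one nonzero in the layer.

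**Lemma 3.** *Fix $u$ unknown columns with $\gamma=2u/m\le1/2$, and fix at most $\eta m$ missing rows of a layer. The number $Z$ of columns left by peeling in this layer satisfies*
$$\mathbb E Z\le u\Big(\frac{\eta}{1-\gamma}+\frac Cm\Big),\qquad \operatorname{Var}Z\le Cu .$$
*If no row is missing, the $u$ columns can be matched into the layer with probability at least $1-C/m$.*

A layer of reliability $y$ thus shrinks the unknown set by a factor exponential in $y$. The next layer can then be exponentially smaller, so by Lemma 2 it can be placed on rows of exponentially greater reliability. Algorithm 1 repeats this step.

> **Algorithm 1: Layers for a $p$-regular schedule**
>
> **Input:** the schedule, the parameters $\alpha_i,\mu_i$, and $0<\xi\le c_0/3$.
>
> 1. Put $P=\min(p,\ln N)$ and $Y_0=0$.
> 2. For $j\ge1$, put $y_j=\min(P,e^{c_0Y_{j-1}/4})$ and $Y_j=Y_{j-1}+y_j$. Stop at the first index $n$ with $c_0Y_n/2\ge\ln(rN)$.
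> 3. For $j=n,\dots,1$, make a layer $V_j$ from $m_j=\lceil \xi r/(j^2y_j)\rceil$ unused rows with $h_{t_0}\ge c_0y_j$.
>
> **Output:** the layers $V_1,\dots,V_n$, with independent random choices.

**Lemma 4.** *Let the schedule be $p$-regular with $r\le N^\kappa$, fix $\xi$, and let $N$ be large. There are $C$ and $c_1\in(0,1]$, depending only on $\kappa$, with the following properties.*

*(a) Algorithm 1 is feasible and uses at most $3\xi r$ rows, and $n\le\ln^*N+C(1+(\ln N)/p)$.*

*(b) Put $\delta=c_1\xi$. Let $B$ be a random set of at most $\delta r$ columns, such that the layer choices are independent of the pair formed by $B$ and the arrival times. With probability $1-O(N^{-3/4}\ln^4N)$, we have $t_0<T_{\rm MDS}$, and the layer rows that have arrived by $t_0$ peel all of $B$.*

Adding a bounded-degree expander to the layers gives a code that, with high probability, loses no time at all.

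**Theorem 5.** *Let the schedule be $p$-regular with $r\le N^\kappa$, and let $N$ be large. There is a real matrix $\mathbf H$ with*
$$w(\mathbf H)\le2\ln^*N+C\Big(1+\frac{\ln N}p\Big)$$
*such that $\Pr(T_{\mathbf H}=T_{\rm MDS})\ge1-N^{-1/2}$ and $\mathbb E[T_{\mathbf H}]\le\big(1+O(N^{-1/4}\ln N)\big)\mathbb E[T_{\rm MDS}]$.*

Adding a light LT code instead gives a code with the decoder used in the experiments of [1].

**Theorem 6.** *Under the assumptions of Theorem 5, fix $0<\epsilon\le1/\kappa$. For large $N$ there is a zero-one matrix $\mathbf H$ with*
$$w(\mathbf H)\le2\ln^*N+C\Big(\ln\frac2\epsilon+\frac{\ln N}p\Big),$$
*where $C$ depends only on $\kappa$, that has the following property over any field. With probability at least $1-N^{-1/2}$, peeling recovers $\mathbf{Ax}$ as soon as $(1+\epsilon)r$ rows have arrived. It uses at most $r\,w(\mathbf H)$ subtractions.*

### 4.4 Optimality Analysis

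The converse looks for many small sets of columns that lose rank when a few unreliable rows are missing.

Fix $0<\zeta\le1/2$. Consider a time $t$ and a matrix with $\bar w(\mathbf H)\le\ln^2N$. A worker is *heavy* if its rows contain more than $LN^\zeta$ nonzeros. The *grade* of a live row is $\infty$ if its worker is heavy, and is its reliability otherwise. A nonzero in a live row has the grade of that row. Let $F_a$ be the set of live rows of grade greater than $a$, with $F_\infty=\emptyset$.

By Lemma 1(a), the heavy workers hold at most $\kappa tN^{1-\zeta}\ln^2N$ live rows, and therefore
$$|F_a|\le(1+o(1))\,t\Sigma/a\qquad\text{uniformly for }0<a\le\ln N. \tag{2}$$

Let $\Gamma(U)$ be the set of live rows with a nonzero in the column set $U$. Given a set $F$ of rows, an *$F$-trap* is a nonempty column set $U$ together with a set $W\subseteq\Gamma(U)$ of at most $\ln^3N$ rows of finite grade, such that
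$$|\Gamma(U)\setminus(W\cup F)|\le|U|-1 .$$
Its *cost* is the total grade of $W$. Traps are *disjoint* if their column sets are disjoint.

**Lemma 7.** *(a) If there are $s\ge1$ disjoint $F$-traps of cost at most $\chi$, and $se^{-\chi}\ge2|F|$, then*
$$\Pr(T_{\mathbf H}\le t)\le\frac{4LN^\zeta\ln^3N}{se^{-\chi}} .$$

*(b) Let $0<a<a'\le\infty$ and $2d\le\ln^3N$. Suppose that each column of a set $J$ has at most $d$ nonzeros of grade at most $a$, and at most one with grade in $(a,a']$. Then there are at least $(|J|-|F_a|-1)/2$ disjoint $F_{a'}$-traps of cost at most $2da$.*

Part (b) forces two nonzeros per column at each scale of reliability. This is the source of the factor 2 in the next theorem.

**Theorem 8.** *Fix $K\ge1$. Consider any schedule, and let $b$ be the smallest size of a first batch of a worker. If $\Pr(T_{\mathbf H}\le KL)\ge1/2$, then*
$$\bar w(\mathbf H)\ge2\ln^*N+c\,\frac bL\ln N-C .$$

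### 4.5 Impact of Parameter $p$ and Comparison with HCMM

Theorems 5 and 8 together solve $\mathcal P_{\rm weight}$.

**Corollary 8.1.** *Fix $K>1$. For a $p$-regular schedule with $r\le N^\kappa$ and large $N$, the optimal value $w^*$ of $\mathcal P_{\rm weight}$ satisfies*
$$c\,\frac{\ln N}p-C\ \le\ w^*-2\ln^*N\ \le\ C\,\frac{\ln N}p+C .$$
*The BPCC schedule is $p$-regular once $\kappa$ is replaced by a larger constant depending only on $\kappa$.*

The HCMM schedule therefore needs weight $\Theta(\ln N)$. With $p\ge\ln N$, the optimal weight for BPCC is determined up to an additive constant. Since a batch holds at least one row, this range requires $r/N=\Omega(\ln N)$. For comparison, the experiments in [1] have $r/N\ge1000$ and $N\le15$.

### 4.6 Impact of the Column Weight

By Theorem 8, bounded weight forces an unbounded slowdown. The next theorem solves $\mathcal P_{\rm time}$ to first order.

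**Theorem 9.** *Fix $w\ge1$, and write $w=2(k-1)+\nu$ with $k=\lceil w/2\rceil$ and $\nu\in\{1,2\}$. If $r\ge N\ln N$, the optimal value of $\mathcal P_{\rm time}$ is*
$$(1+o(1))\,\frac{r\,\Lambda_k}{\nu\sum_{i=1}^N\mu_i}.$$
*This value is asymptotically attained with at most $\lceil\ln N\rceil$ batches per worker, all of equal size except possibly the last.*

Passing from an odd weight to the next even weight halves the time. Passing from an even weight to the next odd weight takes one more logarithm. The shift parameters $\alpha_i$ do not affect the leading term.

## 5 Conclusion

Besides saving time, batch processing allows a much sparser code. For regular schedules with $r$ polynomial in $N$, using $\ln N$ batches lowers the necessary column weight from $\Theta(\ln N)$ to $2\ln^*N+O(1)$, with asymptotically no loss of time. For fixed weight and $r\ge N\ln N$, we found the optimal expected time to first order.

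The results are asymptotic, and we have not optimized the constants or studied numerical conditioning. As in [1], the time to process a stored row does not depend on its encoding weight, which is appropriate for dense $\mathbf A$. The saving also relies on workers being slow rather than lost. If each worker independently crashes with a fixed positive probability, all reliabilities are bounded, and Step 2 of the proof of Theorem 8 again forces weight $\Omega(\ln N)$.

## References

[1] B. Wang, J. Xie, K. Lu, Y. Wan, and S. Fu, "On batch-processing based coded computing for heterogeneous distributed computing systems," arXiv:1912.12559.

[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, 2018.

[3] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "Coded computation over heterogeneous clusters," arXiv:1701.05973.

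[4] N. Ferdinand and S. C. Draper, "Hierarchical coded computation," arXiv:1806.10250.

[5] A. Mallick, M. Chaudhari, U. Sheth, G. Palanikumar, and G. Joshi, "Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication," arXiv:1804.10331.

[6] S. Wang, J. Liu, N. Shroff, and P. Yang, "Fundamental limits of coded linear transform," arXiv:1804.09791.

[7] A. B. Das, A. Ramamoorthy, D. J. Love, and C. G. Brinton, "Preserving sparsity and privacy in straggler-resilient distributed matrix computations," arXiv:2308.04331.

[8] A. Mazumdar, V. Chandar, and G. W. Wornell, "Update-efficiency and local repairability limits for capacity approaching codes," arXiv:1305.3224.

[9] M. Luby, "LT codes," in *Proc. FOCS*, 2002.

[10] M. Asteris and A. G. Dimakis, "Repairable fountain codes," arXiv:1401.0734.

[11] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

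[12] M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[13] R. Pagh and F. F. Rodler, "Cuckoo hashing," *J. Algorithms*, 2004.

[14] A. Gál, K. A. Hansen, M. Koucký, P. Pudlák, and E. Viola, "Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates," *IEEE Trans. Inf. Theory*, 2013.

[15] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, 2008.

## Appendix

### Proof of Lemma 1

(a) The $z$th row of worker $i$ lies in a batch that ends at position $z$ or later. By (1), its reliability is at most $\mu_i(t/z-\alpha_i)_+$.

(b) The rows of $W$ on one worker are all missing exactly when the earliest of them is missing. Multiply these probabilities over the workers.

(c) The time $T_{\mathbf H}$ is at most the arrival time $T_{\max}$ of the last batch. A union bound gives $\Pr(T_{\max}>CL(\ln N+z))\le e^{-z}$ for $z\ge0$. Hence $\mathbb E T_{\max}^2=O(L^2\ln^2N)$, and the Cauchy–Schwarz inequality completes the proof. ∎

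### Proof of Lemma 2

(a) At most $\kappa Nt$ rows are live at time $t$. This gives $T_{\rm MDS}\ge L/\kappa$, and also $t_0\ge L/(2\kappa)$.

Every row has $h_t\ge t/(\kappa^2L)-\kappa^2$. If $T_{\rm MDS}>t$, then more than $r/\kappa$ of the at most $\kappa r$ rows are missing. By Markov's inequality, this has probability at most $\kappa^2\exp(\kappa^2-t/(\kappa^2L))$. Integrating over $t$ gives $\mathbb E[T_{\rm MDS}]=O(L)$.

(b) Rows with $h_{t_0}<1/(4\kappa)$ contribute at most $q/(4\kappa)\le r/4$ to the expected number of arrivals. So at least $r/4$ rows have $h_{t_0}\ge1/(4\kappa)$. This proves the claim for $y\le4\kappa^3$.

For $4\kappa^3<y\le p$, we have $b_i\le\kappa L/y\le\ell_i$. The batches of worker $i$ that end by position $\kappa L/y$ therefore hold at least $\kappa L/(2y)$ rows. Their reliability is at least
$$\frac1\kappa\Big(\frac y{2\kappa^2}-\kappa\Big)\ge\frac y{4\kappa^3}.$$
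Summing over the workers proves the claim. ∎

### Proof of Lemma 3

View the rows as vertices and the columns as independent random edges of a multigraph. After peeling, an arrived vertex that meets a surviving edge also meets another surviving edge.

*Mean.* An edge $e=(v_0,v')$ is a loop with probability $1/m$. Suppose that it is not a loop and that it survives. Following surviving edges away from $v_0$ gives a path $v_0,\dots,v_j$, with $j\ge0$, that avoids $v'$ and ends in one of two ways:

- the vertex $v_j$ is missing;
- a further edge joins $v_j$ to one of $v',v_0,\dots,v_j$.

The expected number of paths of the first kind is at most
$$\eta m^{j+1}\cdot\frac1m\Big(\frac{2u}{m^2}\Big)^j=\eta\gamma^j .$$
For the second kind it is at most $m^j(j+2)(2u/m^2)^{j+1}=(j+2)\gamma^{j+1}/m$. Summing over $j$ and $e$ gives the bound on $\mathbb EZ$.

*Variance.* Deleting $e$ changes $Z$ by at most the number $S_e$ of edges in its component. The Efron–Stein inequality gives $\operatorname{Var}Z\le\sum_e\mathbb E S_e^2$.

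Explore the component one vertex at a time. At most $u\le m/4$ vertices are processed before the current one. Each unrevealed edge therefore meets the current vertex with conditional probability at most $3/m$, independently of the other edges. So $S_e$ is dominated by the total size of two branching processes with offspring law $\mathrm{Bin}(u,3/m)$. This law has mean and variance at most $3/4$, so $\mathbb ES_e^2=O(1)$.

*Matching.* The edges of a tree or of a unicyclic component can be assigned to distinct endpoints. Any other component contains, for some $j\ge1$, a path on $j$ vertices and two further edges joining its ends to vertices of the path. The expected number of these configurations is at most
$$\sum_{j\ge1}m^jj^2(2u/m^2)^{j+1}\le C/m .\qquad∎$$

### Proof of Lemma 4

(a) The $y_j$ are nondecreasing and at least 1. Hence $Y_j\ge j$, $n=O(\ln N)$ and $m_j=\Omega(r/\ln^3N)$. For large $N$,
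$$\sum_{i\ge j}m_i\le\frac{2\xi r}{y_j}+n\le\frac{3\xi r}{y_j}\le\frac{c_0r}{y_j}.$$
Lemma 2(b) now shows that step 3 is feasible. The case $j=1$ bounds the number of rows used.

Put $\psi_j=c_0Y_j/8$. After $O(1)$ steps we have $\psi_{j-1}\ge\ln(8/c_0)$. From then on, as long as $y_j<P$,
$$\psi_j\ge(c_0/8)e^{2\psi_{j-1}}\ge e^{\psi_{j-1}} .$$
So $y_j=P$ after at most $\ln^*N+O(1)$ steps. The algorithm stops within $O((\ln N)/P)$ further steps, and $(\ln N)/P\le1+(\ln N)/p$.

(b) Each worker holds at most $\kappa L$ rows. The number of arrivals by $t_0$ thus has variance $O(NL^2)$, and it is less than $r$ with probability $1-O(1/N)$.

Likewise, the number of missing rows of $V_j$ has variance at most $\kappa Lm_j$. By Chebyshev's inequality and a union bound, with probability $1-O(N^{-3/4}\ln^4N)$ the missing fraction of every $V_j$ is at most
$$\eta_j=e^{-c_0y_j}+N^{-1/8}.$$
Condition on arrival times with these properties, and on $B$.

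Peel with $V_1,\dots,V_n$ in this order. Let $u_j$ be the number of columns left after $V_j$, with $u_0=|B|$. Put
$$\gamma_0=\frac{c_0}8,\qquad c_1=\frac{\gamma_0}4\inf_{j\ge1}\frac{e^{c_0(j-1)/4}}{j^2},\qquad \bar u_j=\delta re^{-c_0Y_j/2}+jrN^{-1/8}.$$
Since $y_j\le e^{c_0Y_{j-1}/4}$ and $Y_{j-1}\ge j-1$,
$$\delta re^{-c_0Y_{j-1}/2}\le\frac{\delta re^{-c_0(j-1)/4}}{y_j}\le\frac{\gamma_0m_j}4 .$$
Also $nrN^{-1/8}=o(m_j)$, so $2\bar u_{j-1}\le\gamma_0m_j$. Moreover $e^{-c_0y_j}\ge N^{-1/16}$, and so for large $N$
$$\frac{\eta_j}{1-\gamma_0}+\frac C{m_j}=\frac{1+o(1)}{1-\gamma_0}\,e^{-c_0y_j}\le e^{-c_0y_j/2}.$$

Let $\mathcal A_j$ be the event that $u_i\le\bar u_i$ for all $i\le j$. On $\mathcal A_{j-1}$, Lemma 3 shows that, given the earlier layers, $u_j$ has mean at most $e^{-c_0y_j/2}u_{j-1}$ and variance $O(r)$. Chebyshev's inequality with deviation $rN^{-1/8}$ gives
$$\Pr(\mathcal A_{j-1}\setminus\mathcal A_j)=O(N^{-3/4}).$$
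Iterating the bound on the mean gives
$$\mathbb E[u_n\mathbf 1_{\mathcal A_{n-1}}]\le re^{-c_0Y_n/2}\le1/N .$$
Hence $\Pr(u_n\ge1)=O(N^{-3/4}\ln N)$. ∎

### Proof of Theorem 5

Run Algorithm 1 with $\xi=c_0/3$. The layers use at most $r/16$ rows, and $\delta<1/4$.

**Step 1: The base entries.** Put $\sigma^2=\delta/(4\kappa)$. By [15], there is a constant $d$ such that, for all large $r$, some $d$-regular multigraph on the $r$ columns has all nontrivial eigenvalues at most $\sigma d$ in absolute value.

Choose a map $\pi$ from all $q$ rows to the columns that is at most $\kappa$-to-one. Give row $v$ a *base entry* in each column adjacent to $\pi(v)$. Together with the layers, this defines a support of column weight at most $\kappa d+2n$.

Suppose that no edge joins two nonempty vertex sets of densities $\rho$ and $\rho'$. Projecting their indicator vectors orthogonally to the constants gives
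$$\rho\rho'\le\sigma^2(1-\rho)(1-\rho').$$
It follows that, for every column set $U$ with $|U|\ge\delta r$,
$$\#\{\text{rows with no base entry in }U\}\le\frac{\kappa\sigma^2}{\delta}(r-|U|)=\frac{r-|U|}4. \tag{3}$$

Let $R$ be the set of rows that have arrived at time $T_{\rm MDS}$. We verify Hall's condition for matching the columns into $R$. Since $|R|\ge r$, (3) settles all sets with $|U|\ge\delta r$.

**Step 2: Small sets.** Let $R_0$ be $R$ without the layer rows, so $|R_0|\ge15r/16$. Define
$$f(U)=|U|-\#\{v\in R_0: v\text{ has a base entry in }U\}.$$
This function is supermodular. By (3), $f(U)<0$ whenever $\delta r\le|U|\le2\delta r$.

Let $B$ maximize $f$ among sets of size at most $\delta r$, with ties broken by a fixed rule. Then $f(B)\ge f(\emptyset)=0$. For $|U|\le\delta r$ we have $f(U\cup B)\le f(B)$, either by maximality or because the left side is negative. Supermodularity now gives
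$$f(U)\le f(U\cap B)\le|U\cap B| .$$

The set $B$ is determined by the arrival times, so Lemma 4(b) applies. With probability at least $1-N^{-1/2}$, the set $B$ is matched into layer rows of $R$. In that case every small $U$ has at least
$$\big(|U|-f(U)\big)+|U\cap B|\ge|U|$$
neighbors in $R$.

**Step 3: Fixing the matrix.** By averaging, some fixed outcome of the layer choices satisfies Hall's condition with probability at least $1-N^{-1/2}$ over the arrival times. Give this support generic entries. Then $\mathbf H$ has rank $r$, and $T_{\mathbf H}=T_{\rm MDS}$ with the stated probability. The bound on the mean follows from Lemmas 1(c) and 2(a). ∎

### Proof of Theorem 6

We use the following consequence of [11, Lemma 4]. For fixed $\delta\in(0,1]$, there is a distribution of row weights with maximum $O(1/\delta)$ and mean $O(\ln(2/\delta))$ that has this property. Draw at least $(1+\delta/2)r+1$ independent rows, each with a uniformly random support of the drawn weight. Then peeling leaves at most $\delta r/4$ of the $r$ columns, except with probability $e^{-\Omega(r)}$.

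Run Algorithm 1 with $\xi=c_0\epsilon/3$, and put $\delta=c_1\xi$. Draw all rows outside the layers from the above distribution. Set all nonzeros to 1.

The layers occupy at most $\epsilon r/16$ rows. Once $(1+\epsilon)r$ rows have arrived, at least $(1+\delta/2)r+1$ of them are therefore LT rows. Which rows these are is independent of their supports, so the cited result applies.

The weight of a column within the LT rows is binomial with mean $O(\ln(2/\epsilon))$. By the Chernoff bound, it exceeds a suitable $w_0\le C\ln(2/\epsilon)$ with probability at most $\delta/4$. Redrawing one row affects $O(1/\delta)$ columns. By McDiarmid's inequality, at most $\delta r/2$ columns exceed $w_0$, except with probability $e^{-\Omega(r)}$.

Delete these columns from all LT rows. This does not hinder the peeling of any other column. Outside the exceptional events, the set $B$ of columns left by the LT rows has size at most $\delta r$. It does not depend on the layer choices, so Lemma 4(b) shows that the layers peel it.

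Averaging gives a fixed matrix of weight at most $w_0+2n$ with failure probability at most $N^{-1/2}$. Peeling uses at most one subtraction per nonzero. ∎

### Proof of Lemma 7

(a) Let $Z$ count the traps whose sets $W$ are entirely missing. By Lemma 1(b), $\mathbb EZ\ge se^{-\chi}$.

Let $U$ be the union of the column sets of these $Z$ traps. It meets at most $|U|-Z+|F|$ arrived rows. Rank $r$ therefore requires $Z\le|F|\le\mathbb EZ/2$.

Each set $W$ involves at most $\ln^3N$ workers, none of them heavy. Since the traps are disjoint and $W$ meets the columns of its trap, each such worker is involved in at most $LN^\zeta$ traps. Events involving different workers are independent, so
$$\operatorname{Var}Z\le LN^\zeta\ln^3N\cdot\mathbb EZ .$$
Chebyshev's inequality proves the claim.

(b) Group the columns of $J$ by their row with grade in $(a,a']$. Put the columns with no such row in one further group. There are at most $|F_a|+1$ groups.

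Pair up the columns within each group, leaving at most one column per group. For a pair $U$, let $W$ consist of the rows of $\Gamma(U)$ with grade at most $a$. Then $|W|\le2d$, and at most one row of $\Gamma(U)$ lies outside $W\cup F_{a'}$. ∎

### Proof of Theorem 8

Put $t=KL$ and $\zeta=1/2$. Some row is live, so $b\le\kappa KL$. We may therefore assume that $N$ is large and that $\bar w(\mathbf H)\le\ln^2N$. By (2), $|F_a|\le Mr/a$ for $0<a\le\ln N$, where $M=2\kappa K$.

**Step 1: Two nonzeros at each scale.** Define $a_{j+1}=\exp(3a_j^3)$. Choose the constant $a_0\ge12$ so large that $e^{a^3}\ge2Ma$ for all $a\ge a_0$, and
$$\sum_{j\ge0}2(M+4)/a_j\le1 .$$
Let $n$ be the largest index with $a_n\le\sqrt{\ln N}$. Since $a_{j+1}\ge e^{a_j}$ and $a_{j+1}^4\le\exp(a_j^4)$, we have $n=\ln^*N+O(1)$.

Let $D_jr$ be the number of nonzeros of grade at most $a_j$. We claim that, for $j<n$,
$$D_j\le a_j\quad\Longrightarrow\quad D_{j+1}\ge D_j+2-2(M+4)/a_j . \tag{4}$$

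If $D_j\le a_j$, then at most $r/a_j$ columns have more than $a_j^2$ nonzeros of grade at most $a_j$. Among the other columns, let $J$ consist of those having at most one nonzero with grade in $(a_j,a_{j+1}]$.

Suppose that $|J|\ge(M+3)r/a_j$. Lemma 7(b) gives $s\ge r/a_j$ disjoint $F_{a_{j+1}}$-traps of cost at most $\chi=2a_j^3$. Then
$$se^{-\chi}\ge\frac{2Mr}{a_{j+1}}\ge\max\Big(2|F_{a_{j+1}}|,\ \frac r{\ln N}\Big).$$
Lemma 7(a) gives $\Pr(T_{\mathbf H}\le t)\le4N^{-1/2}\ln^4N$, a contradiction. So all but $(M+4)r/a_j$ columns have at least two nonzeros with grade in $(a_j,a_{j+1}]$. This proves (4).

If instead $D_j>a_j$, then $D_{j+1}\ge a_j\ge2(j+1)$. Induction over the two cases gives $D_j\ge2j-\sum_{i<j}2(M+4)/a_i$. In particular, $D_n\ge2n-1$.

**Step 2: Total reliability.** Give each nonzero the reliability of its row. We claim that these values sum to at least $(r\ln N)/12$.

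Suppose not. Then at most $r/3$ columns have total reliability above $(\ln N)/4$. Also, at most $r/\ln N$ columns have more than $\ln^3N$ nonzeros.

Let $F$ be the set of live rows of heavy workers, so $|F|=O(rN^{-1/2}\ln^2N)$. At least $r/2$ single columns $U$, with $W=\Gamma(U)\setminus F$, are $F$-traps of cost at most $(\ln N)/4$. Lemma 7(a) gives $\Pr(T_{\mathbf H}\le t)\le8N^{-1/4}\ln^3N$, a contradiction.

**Step 3: Adding the bounds.** Set aside $(2n-1)r$ nonzeros of grade at most $a_n$. Their total reliability is $o(r\ln N)$, so the other nonzeros have total reliability at least $(r\ln N)/24$. By (1), no row has reliability above $\kappa KL/b$. Hence
$$\bar w(\mathbf H)\ge2n-1+\frac{b\ln N}{24\kappa KL}.\qquad∎$$

### Proof of Corollary 8.1

The upper bound is Theorem 5. For the lower bound, Lemma 2(a) and Markov's inequality give $\Pr(T_{\mathbf H}\le CL)\ge1/2$ for every feasible $\mathbf H$. Apply Theorem 8 with $b\ge L/(\kappa p)$.

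It remains to check regularity. By [1, Lemma 1], $\lambda_i$ lies between $\alpha_i$ and its value at $p=1$. Thus $\lambda_i=\Theta(1)$ uniformly in $p$. We also have
$$\phi_i(\lambda_i)\ge\phi_i(\alpha_i+1/\mu_i)\ge(1-e^{-1})/(2\kappa).$$
At least half of the exponentials in $\phi_i(\lambda_i)$ are at least $e^{-2\mu_i\lambda_i}$, so $\phi_i(\lambda_i)\le(1-c)/\lambda_i$.

It follows that $\beta=\Theta(N)$, $\ell_i=\Theta(L)$ and $q\ge r/(1-c)$. Finally, $p\le\ell_i$ gives $\ell_i/p\le b_i\le2\ell_i/p$. ∎

### Proof of Theorem 9

Fix $0<\epsilon<1/4$. Steps 1 and 2 prove the lower bound, and Steps 3 and 4 prove the upper bound.

**Step 1: The $k-1$ highest scales.** Put $t=(1-2\epsilon)r\Lambda_k/(\nu\Sigma)$ and $\zeta=\epsilon/2$. We show that $\Pr(T_{\mathbf H}\le t)\to0$ uniformly over all schedules and all matrices of weight at most $w$. Suppose instead that this probability stays bounded away from zero along some sequence.

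Put $a_0=\infty$, and $a_j=\Lambda_j/(4w)$ for $1\le j<k$. By (2),
$$|F_{a_j}|=O(r\Lambda_k/\Lambda_j)=o(r).$$

Fix $1\le j<k$. Suppose that, along a subsequence, $\Omega(r)$ columns have at most one nonzero with grade in $(a_j,a_{j-1}]$. Lemma 7(b) gives $\Omega(r)$ disjoint $F_{a_{j-1}}$-traps of cost at most $\Lambda_j/2$. For these traps $se^{-\chi}=\Omega(r\Lambda_{j-1}^{-1/2})$, which exceeds $2|F_{a_{j-1}}|$ for large $N$. Lemma 7(a) gives
$$\Pr(T_{\mathbf H}\le t)=O(N^{\zeta-1/2}\ln^3N),$$
a contradiction.

Put $F=F_{a_{k-1}}$. We have shown that all but $o(r)$ columns have at least $2(k-1)$ nonzeros in $F$. Call these columns *plain*. A plain column meets at most $\nu$ live rows outside $F$. Also,
$$|F|=O(r\Lambda_ke^{-\Lambda_k}). \tag{5}$$
For $k=1$, the set $F$ is empty and all columns are plain.

**Step 2: The lowest scale.** Call a live row outside $F$ *weak* if its grade is at most $(1-\epsilon)\Lambda_k/\nu$, and *strong* otherwise. Since $(1-2\epsilon)/(1-\epsilon)<1-\epsilon$, (2) shows that there are at most $(1-\epsilon)r$ strong rows. We will find $\Omega(r)$ disjoint $F$-traps in which $W$ consists of at most $\nu$ weak rows.

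There are three kinds of plain columns.

- A column that meets no strong row is such a trap by itself. Let $n_0$ be the number of these columns.
- A column that meets one or two strong rows and no weak row is a loop or an edge of a multigraph on the strong rows.
- A column that meets one strong and one weak row is a *pendant* at its strong row. This requires $\nu=2$.

Let a component $Q$ of the multigraph have $v_Q$ vertices, $e_Q\ge v_Q-1$ edges including loops, and $s_Q$ pendants. The live rows have rank $r$, so $\sum_Q(e_Q-v_Q)_+\le|F|=o(r)$. Counting the plain columns gives
$$n_0+\sum_Q\big(s_Q+\min(e_Q-v_Q,0)\big)\ge(\epsilon-o(1))r. \tag{6}$$

If $s_Q\ge2$, choose $2\lfloor s_Q/2\rfloor$ pendants. Pair them by paths of minimum total length in a spanning tree of $Q$. The paths are edge-disjoint, since two paths sharing an edge could be re-paired more cheaply. A path with $j\ge0$ edges and its two pendants has $j+2$ columns, $j+1$ strong rows and at most two weak rows. This gives $\lfloor s_Q/2\rfloor\ge s_Q/3$ disjoint traps.

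If $s_Q=1$ and $e_Q\ge v_Q$, the edges of $Q$ together with its pendant form a trap. In every other case, the term of $Q$ in (6) is not positive.

We thus have at least $\epsilon r/6$ disjoint traps of cost at most $(1-\epsilon)\Lambda_k$. By (5), Lemma 7(a) applies. Since $\Lambda_k\le\ln N$, it gives
$$\Pr(T_{\mathbf H}\le t)=O(N^{\zeta-\epsilon}\ln^3N)\to0 .$$
This contradiction proves the claim of Step 1. Hence $\mathbb E[T_{\mathbf H}]\ge(1-o(1))t$.

**Step 3: The construction.** If $\nu=1$, the *base rows* are the $r$ unit rows, each forming a group of its own.

If $\nu=2$, put $g=\lceil1/\epsilon\rceil$ and divide the columns into $G=\lceil r/g\rceil$ groups of size at most $g$. Each group gets $g+1$ base rows: its unit rows, their sum, and zero rows as padding.

In either case, call a group *lost* if at least $\nu$ of its rows are missing. The columns of a group that is not lost can be matched into its arrived rows.

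Divide the base positions among the workers in proportion to $\mu_i$, up to rounding. For $\nu=2$, number the positions worker by worker, and give position $z$ to group $z\bmod G$. Each worker has $O(L)<G$ positions, so the rows of a group lie on distinct workers. Moreover, at most $2gN$ pairs of workers share a group. Indeed, for each $1\le j\le g$, the pair of owners of positions $z$ and $z+jG$ changes fewer than $2N$ times as $z$ increases.

In front of its base rows, give each worker $\lceil L/\Lambda_j\rceil$ rows of a layer $V'_j$, for $j=1,\dots,k-1$ in this order. Then $|V'_j|\ge r/\Lambda_j$, and the column weight is at most $\nu+2(k-1)=w$.

Use batch size $\lceil\ell_i/\ln N\rceil$, which is $O(L/\Lambda_1)$ because $L\ge\ln N$. The loads satisfy $\ell_i\le(1+\epsilon+o(1))r\mu_i/\Sigma$.

**Step 4: The completion time.** Put $t=(1+4\epsilon)r\Lambda_k/(\nu\Sigma)$. For large $N$, every row has
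$$h_t\ge\mu_it/\ell_i-\kappa^2\ge(1+\epsilon)\Lambda_k/\nu .$$

Suppose first that $k=1$. Take a union bound over the workers if $\nu=1$, and over the pairs sharing a group if $\nu=2$. It shows that no group is lost, with probability $1-O(N^{-\epsilon})$.

Now let $k\ge2$. A given group is lost with probability $O(\Lambda_{k-1}^{-1-\epsilon})$. Each worker affects $O(L)$ columns, so by the Efron–Stein inequality the number of columns in lost groups has variance $O(NL^2)$. With probability $1-O(N^{-1/2})$, this number is at most
$$O(r\Lambda_{k-1}^{-1-\epsilon})+rN^{-1/4}=o(|V'_{k-1}|).$$

The batches containing rows of $V'_j$ end at positions $O(L/\Lambda_j)$. These rows have reliability $\Omega(\Lambda_k\Lambda_j)$, which is at least $2\Lambda_j$ for large $N$. By a union bound over the workers, no row of $V'_1$ is missing, with probability at least $1-1/N$. For $j\ge2$, Chebyshev's inequality shows that the missing fraction of $V'_j$ is at most $2\Lambda_{j-1}^{-2}$, with probability $1-O(N^{-1/2})$.

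Peel the columns of the lost groups with $V'_{k-1},\dots,V'_2$ in turn. Suppose that $o(|V'_j|)$ columns enter $V'_j$. By Lemma 3 and Chebyshev's inequality, with probability $1-O(N^{-1/2})$ the number left is at most
$$O(r\Lambda_{j-1}^{-2})+rN^{-1/4}=o(|V'_{j-1}|).$$
The last statement of Lemma 3 then matches the remaining columns into $V'_1$, with probability $1-O(1/N)$.

For every $k$, averaging gives a fixed support that admits a matching of all columns at time $t$, except with probability $O(N^{-\epsilon})$. Give it generic entries. Lemma 1(c) yields
$$\mathbb E[T_{\mathbf H}]\le t+O(LN^{-\epsilon/2}\ln N)=(1+o(1))t .$$
Letting $\epsilon\to0$ in the two bounds proves the theorem. ∎
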